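# What a Causal Graph Adds to Sequential Ignorability in Panel Data with a Continuous Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Wu (2025) estimate average causal responses in fixed effects panels under a sequential conditional independence assumption (SCIA-I). They take the functional form of the response as known, and they propose to validate SCIA-I with a directed acyclic graph. This paper asks whether the functional form is still needed once a graph has passed that check. We let the response be an unknown function of the whole treatment history, different in every period. SCIA-I alone then identifies it in no period. We consider every validating graph in which the fixed effect is the only hidden cause shared by treatments and outcomes. Each such graph identifies the response nonparametrically from the third period on, under completeness conditions and, in at most one period, a location condition. In Gaussian index designs and in linear designs the graph need not be known: one explicit rule recovers the response from the fourth period on, for almost all parameter values on every such graph. Neither threshold can be lowered, however long the panel. In linear designs the rule gives asymptotically normal estimators.

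## 1 Introduction

Panel studies of a continuous treatment face three difficulties at once. Units differ in unobserved ways, doses react to past outcomes, and past doses keep affecting the outcome. Imai and Kim (2019) describe the resulting trade-off: with fixed effects and feedback, past treatments can serve as instruments only if their carryover is limited.

Existing methods resolve this by prescribing a particular restriction. Xiao and Wu (2025), building on Sobel (2012), take the response to be known up to finitely many parameters. Wu, Sun and Xiao (2026) allow an unknown function, which is the same in all periods and has a chosen lag length. Deaner (2018) allows nonseparable heterogeneity and imposes Markov conditions on the treatment process. Marx, Tamer and Tang (2026) identify history-dependent effects of a binary treatment when untreated outcomes follow a first-order autoregression with unpredictable shocks. Bonhomme (2025) surveys the area.

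Xiao and Wu also recommend drawing a directed acyclic graph (DAG) to justify their assumption SCIA-I. The graph then plays no further part in their analysis. We ask what is lost by setting it aside.

A graph can validate SCIA-I only if each outcome that feeds back into a dose is unrelated, given the fixed effect, to all potential outcomes from the date of that dose onward. SCIA-I itself says nothing of the kind. We show that this extra information can replace the functional form, and we determine the first period in which it does.

| Assumption added to the outcome model | Periods in which an unrestricted response is identified |
|---|---|
| SCIA-I | none |
| An unknown graph validates SCIA-I | $t\ge 4$ |
| A known graph validates SCIA-I | $t\ge 3$ |

The paper makes two contributions.

First, we give a nonparametric identification result for all validating graphs in our class (Theorem 1). It covers every combination of feedback, state dependence and serial correlation that such a graph can contain. No lag length, Markov property or time homogeneity is imposed.

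The tools are familiar. They are differencing, lagged outcomes as instruments (Anderson and Hsiao, 1982; Arellano and Bond, 1991), outcome differences as instruments (Arellano and Bover, 1995; Blundell and Bond, 1998), and the proxy argument of Miao, Geng and Tchetgen Tchetgen (2018). Marx, Tamer and Tang also condition a differenced instrumental regression on the treatment history. What is new is that validation guarantees that one of the four tools applies in each period.

Second, we show that the existence of a validating graph is enough in index and linear designs (Theorem 2), and that both thresholds are sharp (Theorem 3). Generic identification criteria for linear models with latent variables, such as those of Leung, Drton and Hara (2016) and Barber et al. (2022), take the graph as given. Kummerfeld, Lim and Shi (2024) use covariance constraints to search for proxies that are causally disconnected from the treatment and the outcome. We borrow the idea of selecting by covariance constraints, but our graphs need not contain such proxies.

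Section 2 sets up the model and Section 3 gives the identification results. Section 4 treats estimation, Section 5 works through an example, Section 6 discusses scope, and Section 7 concludes. Proofs are in the Appendix.

## 2 Model setup

### 2.1 Basic framework

We observe $N$ i.i.d. units over $T$ periods and omit the unit index. The dose $D_t$ lies in an open interval $\mathcal D$. Bars denote histories, and $\overline D_T$ has a positive density on $\mathcal D^T$. The outcome is $Y_t=Y_t(\overline D_t)$, and potential outcomes satisfy

$$E[Y_t(\overline d_t)\mid U=u]=\tau_t(\overline d_t)+u\qquad\text{for all } \overline d_t,\ u. \tag{1}$$

Here $U$ is the fixed effect. The functions $\tau_t$ are continuously differentiable, unknown, and unrelated across periods. They absorb the time effects. The variables $Y_t$, $U$ and $\tau_t(\overline D_t)$ are square integrable. The error $\varepsilon_t(\overline d_t)=Y_t(\overline d_t)-\tau_t(\overline d_t)-U$ may depend on the doses, and we write $\varepsilon_t=\varepsilon_t(\overline D_t)$.

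This is the FEC-SEI model of Xiao and Wu with the functional form removed. We suppress covariates. If their only parents are $U$ and earlier covariates, Theorem 1 applies conditionally on the covariate path.

### 2.2 Causal estimands

The average causal response and its aggregate are

$$ACR_t(\overline d_t)=\partial\tau_t(\overline d_t)/\partial d_t,\qquad ACRW_t=E[ACR_t(\overline D_t)].$$

We say that *period $t$ is identified* if the function $\Delta\tau_t=\tau_t-\tau_{t-1}$ is identified. This gives $ACR_t=\partial\Delta\tau_t/\partial d_t$. It therefore gives $ACRW_t$, whenever that expectation exists, and the average $ACRW^*$ over the identified periods. If periods $s,\dots,t$ are identified, so is the lagged response

$$\partial\tau_t/\partial d_s=\sum_{j=s}^t\partial\Delta\tau_j/\partial d_s .$$

### 2.3 Identifying assumptions

In this notation SCIA-I reads

$$\{Y_j(\overline d_j)\}_{j\ge t}\ \perp\ D_t\ \big|\ \overline D_{t-1}=\overline d_{t-1},\ U,\qquad t=1,\dots,T. \tag{2}$$

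A *panel graph* $G$ is a DAG on $U,D_1,Y_1,\dots,D_T,Y_T$, taken in this order, and on finitely many further hidden nodes. It has three properties.

1. $U$ points to every dose and outcome, and each dose points to every dose and outcome that follows it.
2. Any set of arrows $Y_s\to Y_t$ (state dependence) and $Y_s\to D_t$ (feedback), with $s<t$, may be present.
3. Each further hidden node has no parents. Its children are either all outcomes or all doses.

In a *structural model on $G$*, each dose and outcome is a function of its parents and its own noise. A function may ignore some parents. The fixed effect, the hidden nodes and the noises are mutually independent. The noises of the outcomes and their hidden parents other than $U$ are called *outcome shocks*. *Dose shocks* are defined likewise.

Let $G^\circ$ be $G$ with $U$ and all arrows out of doses deleted. We say that $G$ *validates SCIA-I* if, for each $t$, the history $\overline D_{t-1}$ d-separates $D_t$ from $Y_t,\dots,Y_T$ in $G^\circ$. This formalizes the period-by-period back-door check of Xiao and Wu (see Pearl and Robins, 1995; Richardson and Robins, 2013).

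Call two outcomes *linked* if they have a common ancestor in $G^\circ$, where a node counts as its own ancestor. Define

$$A_t=\{s:\ Y_s\to D_j\text{ for some }j\le t\},\qquad t_0=\min\{t:A_t\neq\emptyset\}.$$

Thus $t_0$ is the first feedback date. We set $t_0=T+1$ if there is no feedback.

**Lemma 1.** *A panel graph validates SCIA-I if and only if, for each arrow $Y_s\to D_t$, the outcome $Y_s$ is linked to none of $Y_t,\dots,Y_T$. In that case every structural model on the graph that satisfies (1) also satisfies (2) and*

$$E[Y_t\mid U,\overline D_t,(Y_s)_{s\in A_t}]=\tau_t(\overline D_t)+U. \tag{3}$$

Validating graphs include independent errors with unrestricted feedback, moving-average errors with delayed feedback, and unrestricted serial dependence with no feedback. The pattern may change from one outcome to the next.

## 3 Identification of aggregate treatment effects

### 3.1 A known graph

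Fix $t\ge3$. Call a square-integrable variable *centered* if it has mean zero given $\overline D_{t-1}$. Let $\mathcal H_t$ be the set of centered functions of $\overline D_t$.

The graph puts period $t$ in exactly one of the four cases below. Each case specifies an observable contrast $R_t$ and a class $\mathcal Q_t$ of centered instruments. In cases (c) and (d), $s\ne s'$ are smaller than $t$, and $W=Y_s-Y_{s'}$.

| Case | $R_t$ | $\mathcal Q_t$: centered functions of |
|---|---|---|
| (a) $t<t_0$ | $\Delta Y_t$ | $\overline D_t$ |
| (b) $t>t_0$, with $s\in A_{t_0}$ | $\Delta Y_t$ | $(Y_s,\overline D_{t-1})$ |
| (c) $t=t_0$, with $s,s'\in A_t$ | $Y_t$ | $(W,\overline D_{t-1})$ |
| (d) $t=t_0$, with $A_t=\{s\}$ | $Y_t-Y_s$ | $(Y_s,\overline D_t)$, with mean zero given $(W,\overline D_{t-1})$ |

We call $\mathcal Q_t$ *relevant* if no nonzero element of $\mathcal H_t$ is orthogonal to it. This is automatic in case (a). In cases (b) and (c) it is the usual completeness condition of Newey and Powell (2003).

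Two further conditions concern only the period $t_0$.

**(S)** For $j<t_0$, the error $\varepsilon_j(\overline d_j)$ is a function of $\overline d_j$ and the outcome shocks alone. That is, $U$ only shifts the location of those outcomes.

**(C)** In case (d), no nonzero square-integrable function of $(\varepsilon_s,\overline D_{t-1})$ has mean zero given $(W,\overline D_{t-1})$.

**Theorem 1.** *Let the data come from a structural model that satisfies (1) on a validating panel graph, and let $t\ge3$. Assume (S) in cases (c) and (d), and (C) in case (d). Then*

$$E[q\,\{R_t-\tau_t(\overline D_t)\}]=0\qquad\text{for all }q\in\mathcal Q_t. \tag{4}$$

*If $\mathcal Q_t$ is relevant, exactly one $h\in\mathcal H_t$ satisfies $E[q(R_t-h)]=0$ for all $q\in\mathcal Q_t$, and period $t$ is identified by*

$$\Delta\tau_t(\overline D_t)=h(\overline D_t)+E[\Delta Y_t\mid\overline D_{t-1}].$$

The graphs drawn by Xiao and Wu contain $Y_1\to D_2$. For every validating panel graph with this arrow, all periods $t\ge3$ fall under case (b), so neither (S) nor (C) is needed.

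### 3.2 An unknown graph

Researchers may agree that some graph validates SCIA-I and disagree about which one. To study this, we define an *index design* on $G$ by

$$
\begin{aligned}
Y_t(\overline d_t)&=\tau_t(\overline d_t)+U+\varepsilon_t, & \varepsilon_t&=\sum_{Y_s\to Y_t}\gamma_{ts}\varepsilon_s+\sum_{L\to Y_t}\lambda_{tL}L+\xi_t,\\
D_t&=g_t(Z_t,\overline D_{t-1}), & Z_t&=a_tU+\sum_{Y_s\to D_t}f_{ts}\varepsilon_s+\sum_{L\to D_t}\rho_{tL}L+\nu_t .
\end{aligned}\tag{5}
$$

Here $L$ runs over the hidden nodes other than $U$. The variables $U,L,\xi_t,\nu_t$ are independent normals with mean zero, and $L$ and $\nu_t$ have unit variance. Each $g_t$ is unknown and smooth, and is an increasing diffeomorphism from $\mathbb R$ onto $\mathcal D$ in its first argument. The responses $\tau_t$ remain unrestricted.

Since $\varepsilon_s=Y_s-\tau_s(\overline D_s)-U$, this is a structural model on $G$. It includes rules whose index is linear in the observed past outcomes.

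The parameter $\theta\in\Theta_G$ collects the coefficients, which are arbitrary real numbers, and the positive variances of $U$ and the $\xi_t$. A statement holds *generically* if it holds for all $\tau$ and $g$ and for all $\theta$ outside a Lebesgue null set.

Let $F_t$ be the conditional distribution function of $D_t$ and $\Phi$ the standard normal one. The following quantities are observable:

$$
\begin{gathered}
e_t=\Phi^{-1}\{F_t(D_t\mid\overline D_{t-1})\},\qquad \mu_t=E[Y_t\mid\overline D_t],\qquad y_t=Y_t-\mu_t,\\
c_{st}=E[y_se_t],\qquad m_{st}=E[y_sy_t].
\end{gathered}
$$

A *linear design* is (5) with affine $\tau_t$ and $g_t$ and without normality. There $\mu_t$ is the linear projection, and $e_t$ is the standardized residual of $D_t$ on $(1,\overline D_{t-1})$. In both kinds of design on a validating graph,

$$\tau_t=\mu_t-\sum_{j\le t}b_je_j,\qquad b_j=E[Ue_j]. \tag{6}$$

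Identifying period $t$ therefore amounts to finding the number $b_t$.

For a given $t$, let $c=(c_{st})_{s<t}$ and $m=(m_{st})_{s<t}$. Let $\Omega$ be the covariance matrix of $\overline y_{t-1}$ after projecting out $\overline e_{t-1}$, and put

$$\kappa_s=\frac{(\Omega^{-1}c)_s}{(\Omega^{-1}\mathbf 1)_s},\qquad \pi^s=\Omega^{-1}(c-\kappa_s\mathbf 1).$$

The four cases of Section 3.1 correspond to four candidate values of $b_t$:

$$
\begin{aligned}
b^{a}_t&=c_{t-1,t}, & b^{b}_t(s)&=\frac{m_{s,t-1}-m_{st}}{c_{st}},\\
b^{c}_t(s,s')&=\frac{m_{s't}-m_{st}}{c_{st}-c_{s't}}, & b^{d}_t(s)&=\frac{\kappa_s+m'\pi^s}{1-c'\pi^s}.
\end{aligned}
$$

The argument of $b_t^d$ is meant to be an outcome that does not feed back. The following rule chooses among these values without using the graph.

**Step 1.** Let $t^*$ be the first $t\ge3$ for which $c_{1t},\dots,c_{t-1,t}$ are not all equal. Set $t^*=T+1$ if there is none. For $4\le t<t^*$, use $b_t^a$.

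**Step 2 (if $4\le t^*\le T$).** Work at $t=t^*$ and define a set $B\subset\{1,\dots,t-1\}$.

- If some of the $\kappa_s$ coincide, $B$ is the set of indices involved in a tie.
- Otherwise, $B$ is the set of $s$ with $b^d_t(s)=b^c_t(s',s'')$, where $s',s''$ are the two smallest indices other than $s$.

At $t^*$, use $b^d_t(\min B)$, or $b^c_t(1,2)$ if $B$ is empty. For $t>t^*$, use $b^b_t(s)$ with the smallest $s\notin B$.

**Step 3 (if $t^*=3$).** Put $\check b_3=b^d_3(1)$, $\check b_4=b^b_4(2)$ and $\check v=m_{23}+c_{23}\check b_3$. Compute

$$K_1=m_{14}+c_{13}\check b_3+c_{14}\check b_4-\check v,$$

$$K_2=\det\begin{pmatrix}
c_{14}-\check b_4& m_{12}-\check v& m_{13}+c_{13}\check b_3-\check v\\
c_{24}-\check b_4& m_{22}-\check v&0\\
c_{34}-\check b_4&0& m_{33}+\check b_3^2-\check v
\end{pmatrix}.$$

For all $t\ge4$, use $b^b_t(2)$ if $K_1K_2=0$, and $b^b_t(1)$ otherwise.

Step 1 is a check on pre-trends that dates the onset of feedback. Steps 2 and 3 find an outcome that has fed back.

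**Theorem 2.** *On every validating panel graph, the following hold generically.*

*(i) In index designs, the conditions of Theorem 1, including relevance, hold for all $t\ge3$. In index and linear designs, the formula for the applicable case equals $b_t$.*

*(ii) In index and linear designs with $T\ge4$, the rule returns $b_t$ for every $t\ge4$. These periods are therefore identified without knowledge of the graph.*

### 3.3 Sharpness

**Theorem 3.** *Let $T\ge3$ be arbitrary.*

*(i) Take any index design on a validating panel graph, any $t$, and any sufficiently small $\delta$. There is a structure that satisfies (1) and SCIA-I, has the same observed distribution, and has response $ACR_t-\delta\,\partial e_t/\partial d_t$. Here $\partial e_t/\partial d_t>0$.*

*(ii) There is a validating panel graph $G_1$ on which no functional of the observed distribution generically recovers period 2.*

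*(iii) There is a validating panel graph $G_2$ such that no functional generically recovers period 3 on both $G_1$ and $G_2$.*

Parts (ii) and (iii) hold for both index and linear designs. The failures occur on open sets of parameters, so excluding exceptional values does not remove them.

## 4 Asymptotic theory

Consider a linear design, so that $\tau_t=\alpha_t+\sum_{s\le t}\beta_{ts}d_s$ with all $T(T+1)/2$ slopes free. By (6),

$$ACRW_t=\beta_{tt}=\beta_t^{LS}-b_t/\mathrm{sd}_t. \tag{7}$$

Here $\beta_t^{LS}$ is the coefficient of $D_t$ in $\mu_t$, and $\mathrm{sd}_t$ is the residual standard deviation of $D_t$ on $(1,\overline D_{t-1})$.

Every quantity in the rule is a function of the covariance matrix $\Gamma$ of $O=(\overline D_T,\overline Y_T)'$. We estimate $ACRW_t$ by applying the rule and (7) to the sample covariance matrix. Two numbers are treated as equal when they differ by at most $\epsilon_N$. The estimate is set to zero if the rule is undefined.

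Let $\varphi$ map $\operatorname{vech}\Gamma$ to $(ACRW_4,\dots,ACRW_T)'$ through the formulas selected in the population, and let $\mathbf J$ be its Jacobian. Let $\boldsymbol\Xi$ be the variance of $\operatorname{vech}\{(O-EO)(O-EO)'\}$.

**Theorem 4.** *Take a linear design with finite fourth moments on any validating panel graph with $T\ge4$. Let $\epsilon_N\to0$ and $\sqrt N\epsilon_N\to\infty$. Then, generically,*

$$\sqrt N\,(\widehat{ACRW}_t-ACRW_t)_{t=4}^T\ \overset{d}{\longrightarrow}\ N(0,\mathbf J\boldsymbol\Xi\mathbf J').$$

Asymptotic normality of the time average $\widehat{ACRW}{}^*$ follows directly.

## 5 An example

Let $U,\xi_t,\nu_t$ be independent standard normals, and suppose that treatment has no effect, so $Y_t=U+\varepsilon_t$. Set $\varepsilon_3=\varepsilon_2/2+\xi_3$, and $\varepsilon_t=\xi_t$ in the other periods. The doses are

$$D_1=\nu_1,\qquad D_2=Y_1+\nu_2,\qquad D_3=Y_1+\nu_3,\qquad D_4=Y_3+\nu_4 .$$

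The graph has both feedback and state dependence, and it validates SCIA-I by Lemma 1. Given $\overline D_3$, we have $\operatorname{Var}(U)=3/5$, $\operatorname{Cov}(U,Y_1)=1/5$ and $\operatorname{Var}(D_4)=57/20$. The population coefficients on $D_4$, always controlling for $\overline D_3$, are as follows.

| Regression | Coefficient |
|---|---|
| Least squares of $Y_4$ | $4/19$ |
| Least squares of $\Delta Y_4$ | $-25/57$ |
| $\Delta Y_4$ with instrument $Y_2$ | $-5/11$ |
| $\Delta Y_4$ with instrument $Y_1$ | $0$ |

The customary second lag $Y_2$ is an invalid instrument here. The rule finds $c_{13}=2c_{23}\neq 0$, so $t^*=3$. It then obtains $K_1\approx-0.72$ and $K_2\approx-0.70$, selects $Y_1$, and returns the true value $ACRW_4=0$.

## 6 Discussions

First, validating SCIA-I with a graph is a stronger commitment than assuming it. Lemma 1 shows, for example, that a full autoregressive chain $Y_1\to\cdots\to Y_T$ cannot coexist with any feedback arrow. A researcher who accepts the commitment obtains the moment conditions (4), which can be used to drop a parametric response or to test it.

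Second, property 3 of a panel graph cannot simply be removed. The proof of Theorem 3(i) gives a graph with hidden common causes of outcomes and later doses that passes the d-separation check and identifies no period.

Third, the results differ in scope. Theorem 1 is nonparametric, whereas Theorem 2 is proved only for index and linear designs. Its exceptional set contains feedback rules that leave pre-trends flat, a possibility noted by Marx, Tamer and Tang (2026). Theorem 4 is pointwise, and its approximation can be poor near that set, as is usual after model selection (Leeb and Pötscher, 2005). The counterexamples in Theorem 3 use normal shocks and place no prior bound on $\tau_t$, so they do not rule out gains from non-normality or from such bounds.

## 7 Conclusion

A panel graph that validates SCIA-I supplies a comparison period or an instrument in every period from the third onward. Under the stated conditions, this identifies responses with arbitrary shape, memory and time variation. In index and linear designs, not knowing the graph generically costs exactly one more period. Whether a selection rule of this kind exists for fully nonparametric structural models remains open.

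## References

Anderson, T. W. and Hsiao, C. (1982). Formulation and estimation of dynamic models using panel data. *Journal of Econometrics* 18, 47–82.

Arellano, M. and Bond, S. (1991). Some tests of specification for panel data. *Review of Economic Studies* 58, 277–297.

Arellano, M. and Bover, O. (1995). Another look at the instrumental variable estimation of error-components models. *Journal of Econometrics* 68, 29–51.

Barber, R. F., Drton, M., Sturma, N. and Weihs, L. (2022). Half-trek criterion for identifiability of latent variable models. *Annals of Statistics* 50, 3174–3196.

Blundell, R. and Bond, S. (1998). Initial conditions and moment restrictions in dynamic panel data models. *Journal of Econometrics* 87, 115–143.

Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.

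Imai, K. and Kim, I. S. (2019). When should we use unit fixed effects regression models for causal inference with longitudinal data? *American Journal of Political Science* 63, 467–490.

Kummerfeld, E., Lim, J. and Shi, X. (2024). Data-driven automated negative control estimation (DANCE). *Journal of Machine Learning Research* 25.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: Facts and fiction. *Econometric Theory* 21, 21–59.

Leung, D., Drton, M. and Hara, H. (2016). Identifiability of directed Gaussian graphical models with one latent source. *Electronic Journal of Statistics* 10, 394–422.

Marx, P., Tamer, E. and Tang, X. (2026). Heterogeneous treatment effects via dynamic panel data methods. arXiv:2410.19060, revised version.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

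Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71, 1565–1578.

Pearl, J. and Robins, J. M. (1995). Probabilistic evaluation of sequential plans from causal models with hidden variables. *Uncertainty in Artificial Intelligence* 11.

Richardson, T. S. and Robins, J. M. (2013). Single world intervention graphs. Working Paper 128, CSSS, University of Washington.

Sobel, M. E. (2012). Does marriage boost men's wages? Identification of treatment effects in fixed effects regression models for panel data. *Journal of the American Statistical Association* 107, 521–529.

Wu, P., Sun, K. and Xiao, Z. (2026). Double/debiased machine learning for continuous treatment effects in panel data with endogeneity. arXiv:2605.17910.

Xiao, Z. and Wu, P. (2025). Causal inference in panel data with a continuous treatment. arXiv:2506.23226.

## Appendix A Proofs

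### A.1 Proof of Lemma 1

Suppose that $Y_s\to D_t$ and that $Y_s$ is linked to $Y_j$ with $j\ge t$. Take directed paths in $G^\circ$ from a common ancestor to $Y_s$ and to $Y_j$, of minimal total length, and append $Y_s\to D_t$. The resulting path has no colliders. It has no dose in its interior, because doses have no children in $G^\circ$. It is therefore open given $\overline D_{t-1}$, and validation fails.

Conversely, assume the stated condition and fix $t$. Let $\mathcal A$ be the set of $G^\circ$-ancestors of $\overline D_t$, and $\mathcal A'$ that of $Y_t,\dots,Y_T$. The set $\mathcal A$ consists of $\overline D_t$, the hidden parents of these doses, and the ancestors of the $Y_s$ with $s\in A_t$. By the condition and property 3, it is disjoint from $\mathcal A'$. No arrow joins the two sets, since its tail would belong to both. An open path from $D_t$ to some $Y_j$, $j\ge t$, given $\overline D_{t-1}$ would lie within $\mathcal A\cup\mathcal A'$, so none exists.

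Let $\mathcal N$ and $\mathcal N'$ collect the shocks belonging to $\mathcal A$ and $\mathcal A'$. Every $G$-parent of a node in $\mathcal A$ is $U$ or lies in $\mathcal A$. By induction in time order, all realized variables in $\mathcal A$ are functions of $(U,\mathcal N)$.

Similarly, for $j\ge t$, the potential outcome $Y_j(\overline d_j)$ is a function of $(\overline d_j,U,\mathcal N')$. Independence of $U$, $\mathcal N$ and $\mathcal N'$ gives (2). Integrating over $\mathcal N'$ and using (1) gives $E[Y_t\mid U,\mathcal N]=\tau_t(\overline D_t)+U$, which implies (3). Q.E.D.

### A.2 Proof of Theorem 1

Every $q\in\mathcal Q_t$ is orthogonal to square-integrable functions of $\overline D_{t-1}$. We verify (4) case by case.

*Case (a).* The history $\overline D_t$ is a function of $U$ and the dose shocks. Hence $E[Y_j\mid U,\overline D_t]=\tau_j+U$ for $j=t-1,t$, and $E[R_t-\tau_t\mid\overline D_t]=-\tau_{t-1}$.

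*Case (b).* We have $s\in A_{t-1}\subset A_t$. Applying (3) at $t$ and at $t-1$ gives $E[R_t-\tau_t\mid Y_s,\overline D_{t-1}]=-\tau_{t-1}$.

In the remaining cases $A_{t-1}$ is empty. Given $\overline D_{t-1}$, the outcome shocks are therefore independent of $U$ and the dose shocks jointly. By (S), $(\varepsilon_s,W)$ is a function of $\overline D_{t-1}$ and the outcome shocks.

*Case (c).* By (3) and this independence,

$$E[Y_t-\tau_t\mid W,\overline D_{t-1}]=E[U\mid W,\overline D_{t-1}]=E[U\mid\overline D_{t-1}].$$

*Case (d).* The pair $(Y_s,D_t)$ is a function of $\varepsilon_s$, $\overline D_{t-1}$, $U$ and the dose shocks. Hence $E[q\mid\varepsilon_s,W,\overline D_{t-1}]$ is a function of $(\varepsilon_s,\overline D_{t-1})$ alone. It has mean zero given $(W,\overline D_{t-1})$, so it vanishes by (C). Thus $E[q\varepsilon_s]=0$. Also $E[q\varepsilon_t]=0$ by (3). Since $R_t-\tau_t=\varepsilon_t-\varepsilon_s-\tau_s$, we obtain (4).

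By (4), $h=\tau_t-E[\tau_t\mid\overline D_{t-1}]$ solves the stated equations, and relevance makes it the only solution in $\mathcal H_t$. Finally, (3) gives $E[\Delta Y_t\mid\overline D_{t-1}]=E[\tau_t\mid\overline D_{t-1}]-\tau_{t-1}$. Adding $h$ gives the formula. Continuity and the positive density then determine $\Delta\tau_t$ everywhere. Q.E.D.

### A.3 Proof of Theorem 2

**Covariance identities.** The histories $\overline D_t$ and $\overline Z_t$ determine each other, and $e_t$ is the residual of $Z_t$ on $\overline Z_{t-1}$ divided by its standard deviation $\sigma_t$. By the proof of Lemma 1, $\varepsilon_t$ is independent of $(U,\overline e_t)$. This gives (6) and

$$y_t=U+\varepsilon_t-\sum_{j\le t}b_je_j .$$

Write $v=\operatorname{Var}(U)$, $v_s=v-\sum_{j\le s}b_j^2$, $\Sigma=\operatorname{Var}(\varepsilon)$ and $k_{st}=E[\varepsilon_se_t]$. Then $k_{st}=0$ for $t\le s$, and taking covariances gives

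$$c_{st}=b_t+k_{st}\quad(s<t),\qquad m_{st}=v_s+\Sigma_{st}-\sum_{s<j\le t}c_{sj}b_j\quad(s\le t). \tag{A.1}$$

Hence $b_t^a=b_t$ for $t<t_0$. Also

$$m_{st}-m_{s,t-1}+c_{st}b_t=\Sigma_{st}-\Sigma_{s,t-1}.$$

So $b_t^b(s)=b_t$ whenever it is defined and $\Sigma_{st}=\Sigma_{s,t-1}$. By Lemma 1, both covariances vanish for $s\in A_{t-1}$.

Now suppose that no feedback coefficient before date $t$ is nonzero, and let tildes denote residuals on $\overline e_{t-1}$. Then $\tilde y_s=\tilde U+\varepsilon_s$ for $s<t$, and $y_t+b_te_t=\tilde U+\varepsilon_t$. Therefore

$$m_{st}+c_{st}b_t=v_{t-1}+\Sigma_{st}. \tag{A.2}$$

So $b_t^c(s,s')=b_t$ whenever it is defined and $\Sigma_{st}=\Sigma_{s't}$. This holds for $s,s'\in A_t$.

Let $\pi=(f_{ts}/\sigma_t)_{s<t}$, with zeros for absent arrows, and let $\zeta=e_t-\sum_{s<t}\pi_s\tilde y_s$. The variable $\zeta$ is linear in $U$ and the dose shocks, so it is uncorrelated with every $\varepsilon_j$. Put $\kappa=E[\zeta\tilde U]$. Taking covariances of $\zeta$ with $\tilde U+\varepsilon_j$ for $j\le t$ gives

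$$c-\Omega\pi=\kappa\mathbf 1,\qquad b_t-\pi'(m+cb_t)=\kappa .$$

The first equation implies $\pi^s=\pi-(\kappa_s-\kappa)\Omega^{-1}\mathbf 1$. Substituting,

$$
\begin{gathered}
\kappa_s-\kappa=\pi_s/(\Omega^{-1}\mathbf 1)_s,\\
(1-c'\pi^s)\{b^d_t(s)-b_t\}=(\kappa_s-\kappa)\{1-(m+cb_t)'\Omega^{-1}\mathbf 1\}.
\end{gathered}\tag{A.3}
$$

Thus $b^d_t(s)=b_t$ if $f_{ts}=0$. If $\Sigma=I$, then $\Omega=I+v_{t-1}\mathbf 1\mathbf 1'$, and by (A.2) the last factor in (A.3) equals $1/\{1+(t-1)v_{t-1}\}$. In that case $b^d_t(s)\ne b_t$ whenever $f_{ts}\neq0$.

**Test points.** All the covariances above are real analytic on the connected open set $\Theta_G$ and do not depend on $\tau$ or $g$. A nonzero analytic function vanishes only on a null set. To show that a ratio of such functions is generically defined and nonzero, it therefore suffices to exhibit one point where it is.

Let $\theta^\circ$ have unit variances, all $a_t=1$, and all other coefficients zero. At this point $c_{st}=b_t>0$, the vector $\Omega^{-1}\mathbf 1$ is positive, and $\pi^s=0$. Hence all $\kappa_s$, $b_t^b(s)$ and $b_t^d(s)$ are defined near $\theta^\circ$, and generically.

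If $G$ contains $Y_s\to D_j$, let $\theta(s,j)$ be $\theta^\circ$ with $f_{js}$ changed to a small $x\neq0$. There $\Sigma=I$, $k_{sj}=x/\sigma_j$, and $k_{s't}=0$ unless $s'=s$ and $t\ge j$.

For $t>j$ we have $\sigma_t^2=1+v_{t-1}$ and $b_t=v_{t-1}/\sigma_t$. With $w_t=-\sum_{i\le t}b_ik_{si}$, this gives $k_{st}=w_{t-1}/\sigma_t$ and $w_t=w_{t-1}/\sigma_t^2$. Since $w_j=-b_jk_{sj}\ne0$,

$$k_{st}\neq0\quad\text{at }\theta(s,j),\text{ for all }t\ge j. \tag{A.4}$$

In particular, $c_{st}\neq c_{s't}$ generically whenever $s\in A_t$ and $s'\ne s$ is smaller than $t$.

**Part (i).** We have shown that each applicable formula is generically defined and equal to $b_t$. Condition (S) holds by construction.

In an index design, $(e_t,\overline Y_{t-1},\varepsilon)$ is normal given $\overline D_{t-1}$, with a constant covariance matrix, and $D_t$ is a one-to-one function of $e_t$. For a standardized normal pair with correlation $\rho\ne0$, conditional expectation multiplies the $n$th Hermite coefficient by $\rho^n$. It is therefore injective on $L^2$.

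Relevance in cases (b) and (c) follows from $c_{st}\ne0$ and $c_{st}\ne c_{s't}$. In case (d), condition (C) follows from $\Sigma_{ss}\ne\Sigma_{ss'}$, which holds at $\theta^\circ$. Moreover, $\zeta$ is a function of $(Y_s,\overline D_t)$ and is independent of $W$ given $\overline D_{t-1}$. So $\mathcal Q_t$ contains all centered functions of $(\zeta,\overline D_{t-1})$. Relevance follows from $E[\zeta e_t]=1-c'\pi\ne0$, which also holds at $\theta^\circ$.

**Part (ii), Step 1.** For $t<t_0$, all $c_{st}$ with $s<t$ equal $b_t$. If $t_0\le T$, then by (A.4) they are generically not all equal at $t=\max(t_0,3)$. Thus generically $t^*=\max(t_0,3)$, and Step 1 is correct.

**Step 2.** Here $t=t_0\ge4$. It suffices to show that $B$ is generically the complement of $A_t$.

By (A.3), $\kappa_s=\kappa$ for all $s\notin A_t$. If $s\in A_t$, then $\kappa_s\ne\kappa_{s'}$ at $\theta(s,t)$ for every $s'\ne s$. Generically, then, two indices are tied exactly when both lie outside $A_t$. This settles the case with ties.

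If there are no ties, at most one index lies outside $A_t$. One of $s',s''$, say $s'$, is then in $A_t$, so $b^c_t(s',s'')$ is generically defined.

- If $s\notin A_t$, then $s',s''\in A_t$, and $b_t^d(s)=b_t=b_t^c(s',s'')$.
- If $s\in A_t$, change $\theta^\circ$ by setting $f_{ts}=f_{ts'}=x$ for a small $x\neq0$. There $\Sigma=I$ and $c_{s't}\neq c_{s''t}$. By (A.2) and (A.3), $b_t^c(s',s'')=b_t\ne b_t^d(s)$. So the equality fails generically.

**Step 3.** Here $A_3$ is a nonempty subset of $\{1,2\}$, and $b_t^b(s)=b_t$ generically for $s\in A_3$ and $t\ge4$. It suffices to show that, generically, $K_1K_2=0$ exactly when $1\notin A_3$.

Suppose $1\notin A_3$. Then $t_0=3$ and $A_3=\{2\}$, so

$$c_{12}=b_2,\qquad \check b_3=b_3,\qquad \check b_4=b_4,\qquad \check v=v_2 .$$

By (A.1), $K_1=\Sigma_{14}$, and row $s$ of the matrix in $K_2$ is $(k_{s4},\Sigma_{s2},\Sigma_{s3})$. If $Y_1\to D_4$, Lemma 1 gives $K_1=0$. Otherwise the errors enter $\overline Z_4$, and hence $e_4$, only through $\varepsilon_2$ and $\varepsilon_3$. The first column is then a linear combination of the other two, and $K_2=0$.

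Suppose $1\in A_3$, and evaluate at $\theta(1,j)$, where $j\in\{2,3\}$ and $Y_1\to D_j$. Since $\Sigma=I$, we have $\check b_4=b_4$, and the first column is $(k_{14},0,0)'$. As $x\to0$, the last two diagonal entries tend to one. So $K_2\ne0$ by (A.4). Substituting (A.1) into $K_1$ gives

$$K_1=-b_2k_{12}+k_{13}(\check b_3-b_3).$$

If $j=2$, the first term is of exact order $x$. The second is $O(x^2)$, because both of its factors are analytic in $x$ and vanish at zero. If $j=3$, the first term is zero and the second is nonzero by (A.3) and (A.4). In both cases $K_1K_2\neq0$ for small $x$, and hence generically. Q.E.D.

### A.4 Proof of Theorem 3

A list $\omega=(v,b,k,\Sigma)$ specifies a covariance matrix for $(U,\varepsilon,e)$, with $\operatorname{Var}(e)=I$ and $\operatorname{Cov}(U,\varepsilon)=0$. Call $\omega$ *admissible* if this matrix is positive definite and $k_{st}=0$ for $t\le s$. Every design on a validating graph has an admissible $\omega$.

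Fix functions $\mu_t$ and a triangular map from $e$ to the doses. Given an admissible $\omega$, draw a mean-zero normal vector $(U,\varepsilon,e)$, define $\tau_t$ by (6), and set $Y_t(\overline d_t)=\tau_t(\overline d_t)+U+\varepsilon_t$. This structure satisfies (1) and SCIA-I, because $(\varepsilon_t,\dots,\varepsilon_T)$ is independent of $(U,\overline e_t)$. Since $Y_t=\mu_t+y_t$, its observed distribution depends on $\omega$ only through the numbers $c_{st}$ and $m_{st}$ in (A.1).

**Part (i).** Use the $\mu_t$ and the dose map of the given design. Replace $b_t$ by $b_t+\delta$, and solve (A.1) for new $k$ and $\Sigma$ with all $c_{sj}$ and $m_{sj}$ unchanged. The result is admissible for small $\delta$. By (6), $\tau_t$ changes by $-\delta e_t$.

For the claim in Section 6, let $\nu'_t$ be the residual of $e_t$ on $(U,\overline e_{t-1})$. The $\nu_t'$ are mutually uncorrelated, and $E[\varepsilon_s\nu'_t]=0$ for $t\le s$. For $\omega$ near that of $\theta^\circ$, the covariance matrix of $(\varepsilon,\nu')$ is strictly diagonally dominant. It can therefore be generated by one hidden node for each pair of outcomes and one for each pair $(Y_s,D_t)$ with $s<t$. In this graph, $\overline D_t$ and $Y_t,\dots,Y_T$ have no common $G^\circ$-ancestor, so the check is passed. The graph carries all the nearby equivalent structures just constructed.

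**The two graphs.** For the remaining parts take $D_t=e_t$ and $\mu_t=0$, so that the designs are both normal and linear. Let $G_1$ have no hidden nodes besides $U$. Give it arrows from $Y_1$ and $Y_2$ to all later doses, and arrows $Y_s\to Y_t$ for all $3\le s<t$. Obtain $G_2$ by replacing $Y_1\to D_2$ with $Y_1\to Y_2$. Both validate SCIA-I by Lemma 1.

Let $\mathcal P$ be the set of admissible $\omega$ with $k_{st}=0$ for $s\ge3$ and $\Sigma_{st}=0$ for $s\le2<t$. Put

$$\mathcal P_1=\mathcal P\cap\{\Sigma_{12}=0\},\qquad \mathcal P_2=\mathcal P\cap\{k_{12}=0\}.$$

The map $\theta\mapsto\omega$ is a diffeomorphism from $\Theta_{G_i}$ onto $\mathcal P_i$. To invert it, regress $\varepsilon_t$ on $\overline\varepsilon_{t-1}$, and regress $e_t$ on $(U,\varepsilon,\overline e_{t-1})$. The zero restrictions make the coefficients of all absent arrows vanish. Moving the $\overline e_{t-1}$ terms of the second regression to the left and scaling its residual to unit variance gives $Z_t$. We may therefore measure null sets in $\mathcal P_1$ and $\mathcal P_2$.

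**Part (ii).** For $\omega\in\mathcal P_1$, put $\delta=k_{12}-b_2$ and

$$U'=U+\delta e_2,\qquad \varepsilon_1'=\varepsilon_1-\delta e_2,\qquad \varepsilon'_t=\varepsilon_t\quad(t\ge2).$$

Then $E[U'\varepsilon'_1]=\delta(k_{12}-b_2)-\delta^2=0$. The other zero restrictions persist, because $e_2$ is uncorrelated with $e_1$ and with $\varepsilon_t$ for $t\ge2$. The transformation is invertible, so positive definiteness persists as well. Every $y_t$ is unchanged.

This defines a smooth involution of $\mathcal P_1$ that preserves the observed distribution and exchanges $b_2$ with $k_{12}$. It maps null sets to null sets. Outside any null set there are thus two observationally equivalent points with different $b_2$, and hence different $\Delta\tau_2$.

**Part (iii).** The point $\theta(1,3)$ lies in $\mathcal P_1\cap\mathcal P_2$, and $b_2$, $c_{13}$ and $c_{13}-c_{23}$ are nonzero there. For nearby $\omega\in\mathcal P_1$, put

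$$\eta=\frac{k_{12}b_2}{c_{13}-c_{23}},\qquad b_2'=b_2+k_{12},\qquad b_3'=b_3+\eta,\qquad v'=v+c_{12}k_{12}+c_{13}\eta .$$

Keep the other $b_j$, and solve (A.1) for $k'$ and $\Sigma'$ with all $c_{st}$ and $m_{st}$ unchanged. Then $k'_{12}=0$, and $k'_{st}=0$ for $s\ge3$. For $t\ge3$,

$$
\begin{aligned}
\Sigma'_{1t}&=-(v'-v)+c_{12}k_{12}+c_{13}\eta=0,\\
\Sigma'_{2t}&=-(v'-v)+2b_2k_{12}+k_{12}^2+c_{23}\eta=b_2k_{12}-(c_{13}-c_{23})\eta=0 .
\end{aligned}
$$

Positive definiteness holds by continuity, so $\omega'\in\mathcal P_2$. Also $\Sigma'_{12}=-c_{13}\eta$.

The map $\omega\mapsto\omega'$ is the identity on the hyperplane $k_{12}=0$ of $\mathcal P_1$. On that hyperplane,

$$\frac{\partial\Sigma'_{12}}{\partial k_{12}}=-\frac{c_{13}b_2}{c_{13}-c_{23}}\ne0 .$$

By the inverse function theorem, the map is a diffeomorphism between open subsets of $\mathcal P_1$ and $\mathcal P_2$. It preserves the observed distribution and changes $b_3$ whenever $k_{12}\ne0$. After removing any null sets from $\mathcal P_1$ and $\mathcal P_2$, such a pair of points remains. Q.E.D.

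### A.5 Proof of Theorem 4

Outside the null set of Theorem 2, the population rule makes finitely many comparisons between functions that are smooth near $\Gamma$. By the central limit theorem,

$$\sqrt N\operatorname{vech}(\hat\Gamma-\Gamma)\overset d\longrightarrow N(0,\boldsymbol\Xi).$$

A difference that is zero in the population is therefore $O_p(N^{-1/2})=o_p(\epsilon_N)$ in the sample. A nonzero difference exceeds $\epsilon_N$ in absolute value with probability tending to one. Hence, with probability tending to one, the sample rule makes the same choices as the population rule, and the estimator equals $\varphi(\operatorname{vech}\hat\Gamma)$. By Theorem 2 and (7), $\varphi(\operatorname{vech}\Gamma)$ is the true vector. The delta method gives the result. Q.E.D.
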